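\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{Prop}{Proposition}[section]
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathcal S^{k-1}}
\newcommand{\E}{{\rm E}}
\newcommand{\Pn}{{\rm P}^{(n)}}
\newcommand{\J}{\mathcal J}
\newcommand{\T}{\mathcal T}
\newcommand{\op}{o_{\rm P}}
\newcommand{\Op}{O_{\rm P}}
\newcommand{\ug}{\underline g}
\newcommand{\uf}{\underline f}
\newcommand{\RD}{\widetilde\Delta}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of Proposition \ref{#1}.}}
\newcommand{\ass}[1]{\medskip\noindent{\sc Assumption #1.}}
\newcommand{\cqfd}{\hfill$\square$}

\begin{document}

\title{\bf A short proof of the efficiency of ANOVA tests for directional data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ley, Swan and Verdebout proposed rank-based and pseudo-FvML tests for the equality of several spherical locations. Their main theorem says that these tests are asymptotically valid under rotational symmetry, gives their local powers, and shows that they are locally and asymptotically most stringent at a target distribution. We give a short, self-contained proof for both families at once. The rank statistics are linearized by conditioning on the cosines of the observations, which needs neither contiguity nor finite Fisher information. The test statistics are then residual sums of squares, and their optimality follows from the Neyman--Pearson lemma. The proof covers all continuous scores and all consistent estimators of the cross-information, one of which is given explicitly. As a complement, we show that the estimator originally suggested is consistent for nonnegative continuous scores of bounded variation, but not for all positive continuous scores.
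\end{abstract}

\section{Introduction}

The magnetization of a rock, the heading of a migrating animal and the arrival direction of a cosmic ray are all recorded as points of a unit sphere $\Sp\subset\R^k$. The statistical theory of such observations grew out of Fisher (1953); see Watson (1983) and Mardia and Jupp (2000). One of its basic questions, familiar from palaeomagnetism, is whether $m$ independent samples point the same way. If the samples have locations $\theta_1,\dots,\theta_m\in\Sp$, this is the ANOVA problem of testing $\mathcal H_0:\theta_1=\dots=\theta_m$.

Watson (1983) gave a test that is asymptotically valid under rotational symmetry. Optimality was taken up by Ley, Swan and Verdebout (2017), hereafter LSV, whose results we number as in the arXiv version. Their main theorem, Proposition~5.2, concerns tests based on spherical signs and ranks. It gives chi-square limits under the null and under local alternatives, and asserts that suitable scores yield a locally and asymptotically most stringent test. Their Proposition~4.3 does the same for a version of Watson's test, which is optimal at the Fisher--von Mises--Langevin (FvML) distributions. For later tests that dispense with rotational symmetry, see Hallin, Liu and Verdebout (2024).

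The proof in LSV, the only one we know, rests on a chain of imported results. Uniform local asymptotic normality comes from Ley \emph{et al.} (2013), who obtain it in spherical coordinates and transfer it by a change-of-chart lemma. The same paper supplies a H\'ajek representation and an asymptotic linearity theorem for the rank statistics. The estimated location is removed by a calculation with Moore--Penrose inverses. Optimality is drawn from the theory of curved experiments of Hallin, Paindaveine and Verdebout (2010).

Our purpose is to prove both propositions without any of these results. The key step concerns ranks computed around a point $\eta$ that is close to, but different from, the true location. Given the cosines $X_j'\eta$, the ranks are constants and the signs are independent, and the conditional means of the signs are controlled by the $L^1$ distance between two densities. Asymptotic linearity thus becomes a computation of means and variances under the true distribution. Next, both test statistics are residual sums of squares, and the error made in estimating the location lies in the fitted subspace. What remains is a standard Gaussian shift at one fixed point of the sphere. Apart from the classical limit theorems, we use the Neyman--Pearson lemma and two textbook facts about likelihood ratios, stated in Section~\ref{sec:ls}.

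One point in the statement needs care. The rank test involves estimators of certain cross-information quantities. Like the proof in LSV, ours uses only their consistency, and we supply an estimator that is consistent for every continuous score. LSV assert that a particular zero-crossing estimator has this property. We prove this for a class of scores containing all their examples, and show that for general continuous scores it is false and the test can lose its level. Consistency therefore appears as an explicit hypothesis below.

Several of our devices are borrowed. Conditioning on the cosines is the spherical analogue of conditioning on absolute values in the one-sample problem, as in Albers, Bickel and van Zwet (1976). The mean--variance argument for a sum of independent scores is standard; see Hallin, van den Akker and Werker (2015) for general linearity results. Our differentiability proof adapts the usual one for location families (H\'ajek and \v Sid\'ak 1967) to a group model (Chang and Rivest 2001). Projecting out a nuisance parameter is due to Neyman (1959), averaging power over spheres to Wald (1943), and discretization and the passage to a limiting test to Le Cam (see Kreiss 1987 and van der Vaart 1998, Chapter~15).

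Section~\ref{sec:rot} sets up the model. Section~\ref{sec:ls} gives a criterion for validity and optimality, which is applied to the pseudo-FvML test in Section~\ref{sec:fvml} and to the rank-based tests in Section~\ref{sec:rank}. Section~\ref{sec:cross}, on which nothing else depends, examines the zero-crossing estimator. Proofs are in the Appendix.

\section{Rotational symmetry}\label{sec:rot}

Let $k,m\ge2$. We observe independent samples $X_{i1},\dots,X_{in_i}$ on $\Sp$, $i=1,\dots,m$, and put $n=\sum_in_i$. An \emph{angular function} is an absolutely continuous, strictly increasing $g:[-1,1]\to[0,\infty)$, normalized so that $p_\theta(x):=g(x'\theta)$ is a probability density with respect to surface measure.

\ass{A} Sample $i$ is i.i.d.\ with density $g_i(x'\theta_i)$, where $\theta_i\in\Sp$ and $g_i$ is an angular function.

\ass{B} For each $i$, $n_i\to\infty$ and $r_i^{(n)}:=n_i/n\to r_i$.

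\medskip
Write $I_\theta=I_k-\theta\theta'$ for the projection onto $\theta^\perp$, and $S_\theta(x)=I_\theta x/\|I_\theta x\|$ for the \emph{sign} of $x$, with $S_\theta(\pm\theta)=0$. Let $X$ have density $p_\theta$, and let $G$ be the distribution function of $X'\theta$; it is continuous and does not depend on $\theta$. The law of $X$ is invariant under the orthogonal maps that fix $\theta$. Hence $S_\theta(X)$ is uniform on the unit sphere of $\theta^\perp$ and independent of $X'\theta$.

For a \emph{score function} $K$ on $[0,1]$, put $\psi_{\theta;K}(x)=K(G(x'\theta))S_\theta(x)$. If $K$ and $KL$ are integrable, it follows that
\begin{equation}\label{mom}
\E\,\psi_{\theta;K}(X)=0,\qquad
\E\,\psi_{\theta;K}(X)\psi_{\theta;L}(X)'=\frac{\int_0^1KL}{k-1}\,I_\theta .
\end{equation}
The likelihood score $\ell_\theta(x):=(\dot g/g)(x'\theta)\,I_\theta x$ equals $\psi_{\theta;K_g}(x)$, where
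$$K_g(G(t)):=(\dot g/g)(t)\,(1-t^2)^{1/2}.$$
The function $K_g$ is nonnegative. It is also integrable, since $\int K_g$ is a multiple of $\int\dot g(t)(1-t^2)^{(k-2)/2}dt$. Set $\J(K)=\int_0^1K^2$, and define the \emph{cross-information} $\J(K,g)=\int_0^1KK_g$.

\ass{C} The Fisher informations $\J(K_{g_i})$ are finite.

\medskip
The symbols $\ug=(g_1,\dots,g_m)$ and $\uf$ range over the $m$-tuples of angular functions satisfying Assumption~C. We write $\Pn_{\theta;\ug}$ for the null distribution with common location $\theta$, and
$$\Delta_{i;K}=n_i^{-1/2}\sum_{j=1}^{n_i}K(G_i(X_{ij}'\theta))\,S_\theta(X_{ij}).$$

\section{LAN and optimal least-squares tests}\label{sec:ls}

All the smoothness we need comes from rotating the density.

\begin{Prop}\label{diff}
Let $g$ be an angular function and let $\eta\to\theta$ in $\Sp$. Then
\begin{itemize}
\item[(i)] $\|p_\eta-p_\theta-(\eta-\theta)'\ell_\theta\,p_\theta\|_{L^1}=o(\|\eta-\theta\|)$;
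\item[(ii)] if $\J(K_g)<\infty$, then $\|\sqrt{p_\eta}-\sqrt{p_\theta}-\frac12(\eta-\theta)'\ell_\theta\sqrt{p_\theta}\|_{L^2}=o(\|\eta-\theta\|)$.
\end{itemize}
\end{Prop}

We use two standard facts; see van der Vaart and Wellner (1996, Lemma 3.10.11) and van der Vaart (1998, Lemma~6.4, Theorem~6.6 and Example~6.7).
\begin{itemize}
\item[(a)] If probability densities satisfy $\sqrt N(\sqrt{q_N}-\sqrt q)\to\frac12w\sqrt q$ in $L^2$, then, for an i.i.d.\ sample from $q$,
$\sum_{j\le N}\log(q_N/q)(X_j)=N^{-1/2}\sum_{j\le N}w(X_j)-\frac12\E w^2+\op(1)$.
\item[(b)] Let $\Lambda_n$ be the log-likelihood ratio of ${\rm Q}_n$ to ${\rm P}_n$. Suppose that $(Y_n,\Lambda_n)$ converges in law under ${\rm P}_n$ to $(Y,\Lambda)$, with $\E e^\Lambda=1$. Then ${\rm Q}_n$ is contiguous to ${\rm P}_n$, and $\E_{{\rm Q}_n}h(Y_n)\to\E[h(Y)e^\Lambda]$ for bounded continuous $h$. If $(Y,\Lambda)$ is Gaussian, this limit law is that of $Y+{\rm Cov}(Y,\Lambda)$.
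\end{itemize}

A \emph{local sequence} $\Pn_{\theta,t;\ug}$ has locations $\theta_i=\theta+n_i^{-1/2}t_i^{(n)}\in\Sp$ with $t_i^{(n)}\to t_i$. The possible limits $t=(t_1,\dots,t_m)$ form the space $\T=(\theta^\perp)^m$. Those of the local sequences satisfying $\mathcal H_0$ form the subspace $\T_0=\{(\sqrt{r_i}\,v)_{i\le m}:v\perp\theta\}$. By Proposition~\ref{diff}(ii) and (a), the log-likelihood ratio of $\Pn_{\theta,t;\ug}$ to $\Pn_{\theta;\ug}$ has the local asymptotic normality (LAN) expansion
\begin{equation}\label{lan}
\Lambda_n=\sum_{i=1}^m\Big(t_i'\Delta_{i;K_{g_i}}-\frac{\J(K_{g_i})}{2(k-1)}\|t_i\|^2\Big)+\op(1).
\end{equation}
By \eqref{mom} and the central limit theorem, (b) applies.

Optimality means minimax regret, understood locally and asymptotically. For $0<\alpha<1$, let $\mathcal C_\alpha$ be the class of sequences of tests $\phi=(\phi_n)$ with $\limsup\E\phi_n\le\alpha$ along every local sequence satisfying $\mathcal H_0$, for all $\theta$ and $\ug$. Given $\theta$ and $\uf$, choose any local sequence for each $t$, and define the power envelope and the maximal regret by
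$$\beta(t)=\sup_{\phi\in\mathcal C_\alpha}\limsup_n\E_{\theta,t;\uf}\,\phi_n,\qquad
\mathcal R(\phi)=\sup_{t\in\T\setminus\T_0}\limsup_n\big(\beta(t)-\E_{\theta,t;\uf}\,\phi_n\big).$$
A member of $\mathcal C_\alpha$ is \emph{locally and asymptotically most stringent} at $\uf$ if it minimizes $\mathcal R$ over $\mathcal C_\alpha$ for every $\theta$.

Both families of tests use an estimator of the common location.

\ass{D} $\hat\theta\in\Sp$ satisfies $\sqrt n(\hat\theta-\theta)=\Op(1)$ under every $\Pn_{\theta;\ug}$.

\medskip
Given statistics $T_i\in\R^k$, $\hat V_i>0$ and $\hat\J_i\in\R$, put
$$Z_i=\Big(\frac{k-1}{\hat V_i}\Big)^{1/2}T_i,\qquad
\hat c_i=\Big(\frac{r_i^{(n)}}{(k-1)\hat V_i}\Big)^{1/2}\hat\J_i,$$
and consider the residual sum of squares
\begin{equation}\label{Q}
Q=\min_{v\in\R^k}\sum_i\|Z_i-\hat c_iv\|^2=\sum_i\|Z_i\|^2-\frac{\|\sum_i\hat c_iZ_i\|^2}{\sum_i\hat c_i^2}.
\end{equation}
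Let $\nu=(m-1)(k-1)$. The \emph{test based on $Q$} rejects when $Q$ exceeds the upper $\alpha$-quantile of $\chi^2_\nu$.

\begin{Prop}\label{crit}
Let Assumptions A--D hold. Suppose that for every $\theta$ and $\ug$ there are bounded scores $K_i$, possibly depending on $\ug$, with $\J(K_i)>0$ and $\sum_ir_i\J(K_i,g_i)^2>0$, such that under $\Pn_{\theta;\ug}$
\begin{equation}\label{cond}
\begin{gathered}
\hat V_i=\J(K_i)+\op(1),\qquad \hat\J_i=\J(K_i,g_i)+\op(1),\\
T_i=\Delta_{i;K_i}-\frac{\J(K_i,g_i)}{k-1}\sqrt{n_i}\,(\hat\theta-\theta)+\op(1).
\end{gathered}
\end{equation}
Put $\gamma_i=\J(K_i,g_i)/\sqrt{(k-1)\J(K_i)}$. Then
\begin{itemize}
\item[(i)] $Q$ is asymptotically $\chi^2_\nu$ under every $\Pn_{\theta;\ug}$;
\item[(ii)] under $\Pn_{\theta,t;\ug}$, it is asymptotically noncentral $\chi^2_\nu$ with noncentrality
\begin{equation}\label{ncp}
\sum_i\gamma_i^2\|t_i\|^2-\frac{\|\sum_i\sqrt{r_i}\,\gamma_i^2t_i\|^2}{\sum_ir_i\gamma_i^2};
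\end{equation}
\item[(iii)] the test based on $Q$ has asymptotic level $\alpha$ and belongs to $\mathcal C_\alpha$;
\item[(iv)] if each $K_i$ is a positive multiple of $K_{f_i}$ when $\ug=\uf$, this test is locally and asymptotically most stringent at $\uf$.
\end{itemize}
\end{Prop}

It remains to check \eqref{cond} for the two families.

\section{Pseudo-FvML tests}\label{sec:fvml}

The FvML angular functions are proportional to $e^{\kappa t}$, $\kappa>0$. Let $\bar X_i$ be the mean of sample $i$, and put $\hat E_i=\bar X_i'\hat\theta$ and $\hat B_i=1-n_i^{-1}\sum_j(X_{ij}'\hat\theta)^2$. The pseudo-FvML statistic of LSV is
$$Q_{\rm FvML}=(k-1)\left\{\sum_i\frac{n_i\|I_{\hat\theta}\bar X_i\|^2}{\hat B_i}-\frac{\|\sum_in_i\hat E_i\hat B_i^{-1}I_{\hat\theta}\bar X_i\|^2}{\sum_in_i\hat E_i^2/\hat B_i}\right\}.$$
This is \eqref{Q} with $T_i=\sqrt{n_i}\,I_{\hat\theta}\bar X_i$, $\hat V_i=\hat B_i$ and $\hat\J_i=(k-1)\hat E_i$. Write $E_i=\E X_{i1}'\theta$ and $B_i=1-\E(X_{i1}'\theta)^2$ under $\Pn_{\theta;\ug}$.

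\begin{Prop}\label{fvml}
Under Assumptions A--D, conclusions (i)--(iii) of Proposition~\ref{crit} hold for $Q_{\rm FvML}$, with $\gamma_i^2=(k-1)E_i^2/B_i$. The test is locally and asymptotically most stringent at every $m$-tuple of FvML angular functions.
\end{Prop}

This is Proposition~4.3 of LSV. (The $k-1$ degrees of freedom in its part~(ii) are a misprint for $\nu$.)

\section{Rank-based tests}\label{sec:rank}

We begin with a single sample $X_1,\dots,X_N$ from $p_\theta$. For $\eta\in\Sp$, let $R_j(\eta)$ be the rank of $X_j'\eta$ among $X_1'\eta,\dots,X_N'\eta$, with ties broken by index, and set
$$\RD_K(\eta)=N^{-1/2}\sum_jK\Big(\frac{R_j(\eta)}{N+1}\Big)S_\eta(X_j),\qquad
\Delta_K(\eta)=N^{-1/2}\sum_j\psi_{\eta;K}(X_j).$$
Call a random sequence $\eta=\eta_N$ in $\Sp$ \emph{locally discrete} if, for each $\varepsilon>0$, there are finitely many nonrandom sequences of the form $\theta+O(N^{-1/2})$ such that, for large $N$, $\eta_N$ equals one of them with probability at least $1-\varepsilon$.

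\begin{Prop}\label{lin}
Let $g$ be any angular function, $K$ continuous on $[0,1]$, and $\eta$ locally discrete. Then
\begin{equation}\label{linear}
\RD_K(\eta)=\Delta_K(\theta)-\frac{\J(K,g)}{k-1}\sqrt N(\eta-\theta)+\op(1).
\end{equation}
\end{Prop}

We return to $m$ samples and write $\RD_i$ for the statistic $\RD_{K_i}$ of sample $i$.

\ass{D$'$} Assumption D holds and, for all $\theta$ and $M$, the number of possible values of $\hat\theta$ within $Mn^{-1/2}$ of $\theta$ is bounded in $n$.

\ass{E} Each $K_i$ is continuous on $[0,1]$ and not identically zero.

\ass{F} Under every $\Pn_{\theta;\ug}$, the estimators $\hat\J_i$ converge in probability to $\J(K_i,g_i)$, and $\sum_ir_i\J(K_i,g_i)^2>0$.

\medskip
Assumption F spells out what the argument of LSV uses. Its second half says that the denominator in \eqref{QK} below has a nonzero limit. This is automatic for nonnegative scores, and so for the optimal scores $K_{f_i}$: such a score is positive on an interval, and $K_g$ has a positive integral over every interval because $g$ is strictly increasing.

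Its first half can always be met by a difference quotient, an idea that goes back to Kraft and van Eeden (1972). Choose a unit vector $e\perp\hat\theta$ as a measurable function of $\hat\theta$, and let
\begin{equation}\label{sec}
\hat\J_i=(k-1)\,e'\big(\RD_i(\hat\theta)-\RD_i(\hat\theta_i^+)\big),\qquad
\hat\theta_i^+=\frac{\hat\theta+n_i^{-1/2}e}{\|\hat\theta+n_i^{-1/2}e\|}.
\end{equation}
Under Assumption D$'$, both $\hat\theta$ and $\hat\theta_i^+$ are locally discrete with $N=n_i$, and $\sqrt{n_i}(\hat\theta_i^+-\hat\theta)=e+o(1)$. Subtracting two instances of \eqref{linear} shows that \eqref{sec} is consistent.

The rank-based statistic of LSV is
\begin{equation}\label{QK}
Q_K=(k-1)\left\{\sum_i\frac{\|\RD_i(\hat\theta)\|^2}{\J(K_i)}-\frac{\big\|\sum_i(r_i^{(n)})^{1/2}\hat\J_i\,\RD_i(\hat\theta)/\J(K_i)\big\|^2}{\sum_ir_i^{(n)}\hat\J_i^2/\J(K_i)}\right\}.
\end{equation}
Their main theorem reads as follows.

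\begin{Prop}\label{main}
Under Assumptions A, B, C, D$'$, E and F,
\begin{itemize}
\item[(i)] $Q_K$ is asymptotically $\chi^2_{(m-1)(k-1)}$ under every $\Pn_{\theta;\ug}$;
\item[(ii)] under $\Pn_{\theta,t;\ug}$, it is asymptotically noncentral $\chi^2_{(m-1)(k-1)}$ with noncentrality \eqref{ncp}, where $\gamma_i^2=\J(K_i,g_i)^2/((k-1)\J(K_i))$;
\item[(iii)] the test based on $Q_K$ has asymptotic level $\alpha$ for all $\theta$ and $\ug$, and belongs to $\mathcal C_\alpha$;
\item[(iv)] if $K_i=K_{f_i}$ for all $i$, this test is locally and asymptotically most stringent at $\uf$.
\end{itemize}
\end{Prop}

\begin{rem}\rm
Formula \eqref{ncp} is the matrix expression of LSV written out. Part (i) of Propositions~\ref{fvml} and~\ref{main} holds without Assumption~C, which is used only to obtain \eqref{lan}.
\end{rem}

\section{The zero-crossing estimator}\label{sec:cross}

Instead of \eqref{sec}, LSV use a method of Hallin, Oja and Paindaveine (2006); see also Cassart, Hallin and Paindaveine (2010). In one-sample notation, let $\hat\theta(\rho)$ be the unit vector in the direction of $\hat\theta+N^{-1/2}\rho(k-1)\RD_K(\hat\theta)$. They estimate $\J(K,g)$ by $1/\hat\rho$, where
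$$\hat\rho=\inf\{\rho>0:\RD_K(\hat\theta)'\,\RD_K(\hat\theta(\rho))<0\}.$$
This cannot estimate a negative cross-information. It also inspects a continuum of points, which \eqref{linear} does not cover. What is needed is uniform linearity, of the kind proved by Jure\v ckov\'a (1969) for monotone scores in regression.

\begin{Prop}\label{zero}
Let Assumptions A, B and D$'$ hold.
\begin{itemize}
\item[(i)] If $K$ is continuous and of bounded variation, then \eqref{linear} holds uniformly over $\|\eta-\theta\|\le MN^{-1/2}$ for every $M$. If also $\J(K,g)>0$, then $1/\hat\rho$ is consistent.
\item[(ii)] For $k=m=2$, there are continuous scores $K_1,K_2$ with values in $[1,3]$ and an estimator $\hat\theta$ satisfying D$'$ for which the test with $\hat\J_i=1/\hat\rho_i$ does not have asymptotic level $\alpha$ under an FvML null distribution.
\end{itemize}
\end{Prop}

The FvML, linear, logarithmic and logistic scores considered by LSV are nonnegative, and $K_f(u)$ is in each case a smooth function of the angle, which is monotone in $u$. They therefore have bounded variation, and Proposition~\ref{main} applies to them with the original estimator. By part~(ii), no proof can extend this to all continuous scores.

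\section*{Appendix}

\pf{diff}
Let $(F,q)=(g,1)$ in case (i) and $(F,q)=(\sqrt g,2)$ in case (ii). Then $F$ is absolutely continuous, being monotone, continuous and locally absolutely continuous on $(-1,1]$. Write $\eta=\theta\cos s+e\sin s$ with $s>0$ and a unit vector $e\perp\theta$. Let $O_u$ be the rotation through the angle $u$ in the plane $(\theta,e)$. The function $v(x)=\dot F(x'\theta)\,x'e$ equals $e'\ell_\theta p_\theta$ in case (i) and $\frac12e'\ell_\theta\sqrt{p_\theta}$ in case (ii), so $v\in L^q$.

For almost every $x$, the map $u\mapsto x'O_u\theta$ is piecewise strictly monotone, with derivative $x'O_ue$. Hence $F(x'\eta)-F(x'\theta)=\int_0^sv(O_u'x)\,du$. Rotations act continuously on $L^q$, so Minkowski's inequality gives
$$\|F(x'\eta)-F(x'\theta)-s\,v(x)\|_{L^q}\le\int_0^s\|v\circ O_u'-v\|_{L^q}\,du=o(s).$$
By symmetry the bound does not depend on $e$. Finally, $(\eta-\theta)'\ell_\theta=(\sin s)\,e'\ell_\theta$ and $\|\eta-\theta\|\sim s$. \cqfd

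\pf{crit}
Let $W_n\in\T$ have blocks $((k-1)/\J(K_i))^{1/2}\Delta_{i;K_i}$. By \eqref{mom}, under $\Pn_{\theta;\ug}$ it converges in law to a standard normal vector $W$ on $\T$. Put $c_i=\sqrt{r_i}\,\gamma_i$, so that $c\ne0$, and
$$\Pi=(I_m-cc'/c'c)\otimes I_k.$$
This orthogonal projection annihilates every $c\otimes v$ and maps $\T$ onto a $\nu$-dimensional subspace of $\T$. Define $\hat\Pi$ in the same way from $\hat c$, so that $Q=\|\hat\Pi Z\|^2$. By \eqref{cond}, $\hat\Pi=\Pi+\op(1)$ and $Z=W_n-c\otimes\sqrt n(\hat\theta-\theta)+\op(1)=\Op(1)$. Therefore
\begin{equation}\label{proj}\tag{A.1}
\hat\Pi Z=\Pi W_n+\op(1),
\end{equation}
which proves (i).

By \eqref{mom}, \eqref{lan} and (b), under $\Pn_{\theta,t;\ug}$ relation \eqref{proj} persists and $W_n$ converges in law to $W+\tau$, where $\tau=(\gamma_it_i)_{i\le m}$. Now $\|\Pi\tau\|^2$ is \eqref{ncp}, and it vanishes for $t\in\T_0$. This proves (ii) and (iii).

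For (iv), take $\ug=\uf$. All $\gamma_i$ are positive, so $\tau$ ranges over $\T$, and $\Pi\tau=0$ exactly when $t\in\T_0$. Expansion \eqref{lan} becomes $\Lambda_n=\tau'W_n-\|\tau\|^2/2+\op(1)$. Let $\phi\in\mathcal C_\alpha$. By tightness, every subsequence has a further subsequence along which $(W_n,\phi_n)$ converges in law under $\Pn_{\theta;\uf}$, say to $(W,Y)$. Put $\bar\phi(W)=\E[Y\mid W]$. Along this subsequence, (b) gives, for all $t$,
$$\E_{\theta,t;\uf}\,\phi_n\longrightarrow\E\big[Ye^{\tau'W-\|\tau\|^2/2}\big]=\E\,\bar\phi(W+\tau).$$
In particular, $\bar\phi$ is a level-$\alpha$ test of $\Pi\tau=0$ in the Gaussian shift. We apply the Neyman--Pearson lemma to it twice.

First, test $\tau-\Pi\tau$ against $\tau$, where $b:=\|\Pi\tau\|>0$. This gives $\beta(t)\le\Phi(b-z_\alpha)$, with $\Phi$ the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. To see that the bound is attained, take $u=\Pi\tau/b$ and an independent standard normal variable $\xi$, and reject when
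$$u'\hat\Pi Z+(1-\|\hat\Pi u\|^2)^{1/2}\xi>z_\alpha\quad\text{and}\quad\|\hat\theta-\theta\|\le n^{-1/4}.$$
By \eqref{proj}, for every $\ug$ the rejection probability tends to $\alpha$ along local null sequences at $\theta$. At any other location it tends to $0$. So this test is in $\mathcal C_\alpha$, and its limiting power at $(t,\uf)$ is $\Phi(b-z_\alpha)$. Thus $\beta(t)=\Phi(b-z_\alpha)$.

Second, test $\tau=0$ against the uniform mixture over the sphere $\{\tau\in\Pi\T:\|\tau\|=b\}$. The likelihood ratio at $w$ is the average of $e^{-b^2/2}\cosh(\tau'w)$ over this sphere, which is an increasing function of $\|\Pi w\|$. Hence the average power of $\bar\phi$ on the sphere is at most the power $\pi(b)$ of the level-$\alpha$ test rejecting for large $\|\Pi w\|^2$. For each $b>0$ there is then a point of the sphere where $\bar\phi$ has power at most $\pi(b)$, and so
$$\mathcal R(\phi)\ge\sup_{b>0}\{\Phi(b-z_\alpha)-\pi(b)\}.$$
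By (ii), the right-hand side is the maximal regret of the test based on $Q$. \cqfd

\pf{fvml}
Define $K_i$ by $K_i(G_i(t))=(1-t^2)^{1/2}$. Then $\psi_{\theta;K_i}(x)=I_\theta x$ and $\J(K_i)=B_i>0$. The density $g_i(x'\eta)$ has mean vector $E_i\eta$, and $E_i>0$ because $g_i$ is strictly increasing. Differentiating this mean at $\eta=\theta$ by Proposition~\ref{diff}(i) gives $\E[X_{i1}\ell_\theta(X_{i1})']=E_iI_\theta$. By \eqref{mom}, $\J(K_i,g_i)=(k-1)E_i$.

The law of large numbers and Assumption~D show that $\hat E_i$ and $\hat B_i$ are consistent. Since $I_{\hat\theta}\hat\theta=0$ and $\hat\theta'(\hat\theta-\theta)=\|\hat\theta-\theta\|^2/2$,
\begin{align*}
T_i&=I_{\hat\theta}\sqrt{n_i}(\bar X_i-E_i\theta)-E_iI_{\hat\theta}\sqrt{n_i}(\hat\theta-\theta)\\
&=\Delta_{i;K_i}-E_i\sqrt{n_i}(\hat\theta-\theta)+\op(1).
\end{align*}
Thus \eqref{cond} holds. If $g_i$ is FvML with concentration $\kappa_i$, then $K_{g_i}=\kappa_iK_i$. Proposition~\ref{crit} gives all the claims. \cqfd

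\pf{lin}
By a union bound we may assume that $\eta=\theta+O(N^{-1/2})$ is nonrandom. All expectations are under $p_\theta$.

We first remove the ranks. Let $a_j=K(R_j(\eta)/(N+1))-K(G(X_j'\eta))$. Since $|X_j'\eta-X_j'\theta|\le\|\eta-\theta\|$, the Glivenko--Cantelli theorem and the continuity of $G$ show that the empirical distribution function of the $X_j'\eta$ converges uniformly to $G$. As $K$ is uniformly continuous, $\max_j|a_j|=\op(1)$.

Given the cosines $X_1'\eta,\dots,X_N'\eta$, the $a_j$ are constants and the signs $S_\eta(X_j)$ are independent, with means $\mu(X_j'\eta)$, say. Put $u=\mu/\|\mu\|$, with $u=0$ where $\mu=0$. Under $p_\eta$ the sign is centred and independent of the cosine, so
$$\E\|\mu(X_1'\eta)\|=\int u(x'\eta)'S_\eta(x)\,(p_\theta-p_\eta)(x)\,dx\le\|p_\theta-p_\eta\|_{L^1}=O(N^{-1/2}),$$
by Proposition~\ref{diff}(i). We bound $\RD_K(\eta)-\Delta_K(\eta)=N^{-1/2}\sum_ja_jS_\eta(X_j)$ through its conditional standard deviation and conditional mean:
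$$\E\big[\|\RD_K(\eta)-\Delta_K(\eta)\|\ \big|\ \text{cosines}\big]
\le\max_j|a_j|\Big(1+N^{-1/2}\sum_j\|\mu(X_j'\eta)\|\Big).$$
The right-hand side is $\op(1)\Op(1)$. By the conditional Markov inequality, $\RD_K(\eta)=\Delta_K(\eta)+\op(1)$.

Next, $\Delta_K(\eta)-\Delta_K(\theta)$ is a normalized i.i.d.\ sum. The functions $\psi_{\eta;K}$ are uniformly bounded and converge to $\psi_{\theta;K}$ off $\{\pm\theta\}$. So the total variance of this sum is at most $\E\|\psi_{\eta;K}(X_1)-\psi_{\theta;K}(X_1)\|^2\to0$. Since $\int\psi_{\eta;K}\,p_\eta=\int\psi_{\theta;K}\,p_\theta=0$, its mean is
$$-\sqrt N\int\psi_{\eta;K}\,(p_\eta-p_\theta)=-\Big(\int\psi_{\theta;K}\,\ell_\theta'\,p_\theta\Big)\sqrt N(\eta-\theta)+o(1),$$
by Proposition~\ref{diff}(i) and dominated convergence. By \eqref{mom}, the matrix in parentheses is $\J(K,g)I_\theta/(k-1)$. As $I_\theta(\eta-\theta)=\eta-\theta+O(N^{-1})$, this proves \eqref{linear}. \cqfd

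\pf{main}
The statistic $Q_K$ is \eqref{Q} with $T_i=\RD_i(\hat\theta)$ and $\hat V_i=\J(K_i)$. Assumption~F and Proposition~\ref{lin}, with $\eta=\hat\theta$, give \eqref{cond}. Apply Proposition~\ref{crit}. \cqfd

\bigskip
The proof of the main theorem is now complete. The rest of the Appendix concerns Section~\ref{sec:cross} only.

\pf{zero}
\emph{Part (i).} Let $d$ be geodesic distance. Fix $\delta>0$ and put $\varepsilon=\delta N^{-1/2}$. Cover the range of $\eta$ by a bounded number of balls of radius $\varepsilon$ with nonrandom centres. Proposition~\ref{lin} applies at the centres, and $\delta$ is arbitrary. So it suffices to show that, with probability tending to one, $\RD_K$ oscillates on each ball by at most a fixed multiple of $\delta$.

Let $\zeta$ be a centre and put $w(x)=\sup_{d(\eta,\zeta)\le\varepsilon}\|S_\eta(x)-S_\zeta(x)\|\le2$. For $k\ge3$ we have $w(x)\le2\varepsilon/\sin d(x,\zeta)$, and $1/\sin d(x,\zeta)$ is integrable on the sphere. For $k=2$ we have $w(x)\le\varepsilon$ unless $x$ is within $\varepsilon$ of $\pm\zeta$. As $p_\theta$ is bounded, there is a constant $C=C(g,k)$ such that $\E w(X_1)\le C\varepsilon$ and the density of $d(X_1,\zeta)$ is at most $C$.

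A sum $U$ of independent $[0,1]$-valued variables with $\E U\le\lambda$ satisfies ${\rm P}(U>3\lambda)\le e^{-3\lambda}\E e^U\le e^{-\lambda}$. Apply this with $\lambda=C\delta\sqrt N$ to $\sum_jw(X_j)/2$, and to the number of distances $d(X_j,\zeta)$ in each of the $O(\sqrt N)$ intervals $[l\varepsilon,(l+1)\varepsilon)$. Put $L=18\lambda$. With probability tending to one, $\sum_jw(X_j)\le L$ and every interval of length $4\varepsilon$ contains at most $L$ of the distances.

On that event, moving from $\zeta$ to any $\eta$ in the ball changes each distance by at most $\varepsilon$, hence each rank by at most $L$. The step between two consecutive ranks is then crossed by at most $2L$ observations. Writing ${\rm TV}(K)$ for the total variation of $K$, we obtain the required bound
$$\|\RD_K(\eta)-\RD_K(\zeta)\|\le N^{-1/2}L\,\big(2\,{\rm TV}(K)+\|K\|_\infty\big).$$

Now let $T=\RD_K(\hat\theta)=\Op(1)$. Along any nonrandom sequence $\theta+O(N^{-1/2})$, the statistic $\RD_K$ is a nonrandom translate of $\Delta_K(\theta)$ up to $\op(1)$, and $\Delta_K(\theta)$ has a nondegenerate normal limit on $\theta^\perp$. Since $\hat\theta$ is locally discrete, a union bound gives $1/\|T\|=\Op(1)$. Uniformly for bounded $\rho$, we have $\sqrt N(\hat\theta(\rho)-\hat\theta)=\rho(k-1)T+\op(1)$, and hence
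$$T'\RD_K(\hat\theta(\rho))/\|T\|^2=1-\rho\,\J(K,g)+\op(1).$$
Thus $\hat\rho\to1/\J(K,g)$ in probability.

\medskip
\emph{Part (ii).} We build a score whose rank statistic changes sign very close to $\hat\theta$. Identify points of the circle with angles, and take two FvML samples of size $N$ with location $0$. Start from any estimator satisfying D$'$, and replace it by $N^{-1/2}$ whenever it is within $N^{-1/4}$ of $0$. The result $\hat\theta$ satisfies D$'$ and equals $N^{-1/2}$ with probability tending to one.

In the first sample, let $d_r(\eta)$ be the $r$th smallest distance to $\eta$, and let $s_r(\eta)=\pm1$ be the side of $\eta$ on which that observation lies. We identify $\RD_K(\eta)$ with its tangential coordinate $N^{-1/2}\sum_rK(1-\frac r{N+1})s_r(\eta)$. For $N/8\le r\le3N/8$, put $D_r=s_{2r}-s_{2r-1}$. We claim that, for fixed $a,b$, with $\eta=a/\sqrt N$ and $\zeta=b/\sqrt N$,
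\begin{equation}\label{orth}\tag{A.2}
N^{-1}\sum_rD_r(\eta)D_r(\zeta)=\tfrac12\,\mathbf 1\{a=b\}+\op(1).
\end{equation}
By contiguity we may take the true location to be $\zeta$. The $s_r(\zeta)$ are then independent fair signs, independent of the $d_r(\zeta)$. This settles the case $a=b$.

Let $a\ne b$. By Donsker's theorem for the empirical distribution function, the frequencies of arcs of length $O(N^{-1/2})$ equal their probabilities up to a uniform $\op(N^{-1/2})$. The density is smooth and symmetric about $\zeta$, so the empirical distribution functions of the distances to $\eta$ and to $\zeta$ differ uniformly by $\op(N^{-1/2})$. It is also bounded below, so
$$\max_r|d_r(\eta)-d_r(\zeta)|+\max_r|d_{r+1}(\zeta)-d_r(\zeta)|=\op(N^{-1/2}).$$
Exchange $s_{2r-1}(\zeta)$ and $s_{2r}(\zeta)$, keeping all distances to $\zeta$. This preserves the law of the unordered sample, reverses $D_r(\zeta)$, and fixes $D_q(\zeta)$ for $q\ne r$. It amounts to moving at most one observation within each of the arcs $\zeta\pm I$, where $I=[d_{2r-1}(\zeta),d_{2r}(\zeta)]$. With probability tending to one, $I$ stays away from $0$ and $\pi$, so the distances from these arcs to $\eta$ fill the intervals $I\pm|\eta-\zeta|$. The exchange thus fixes $D_q(\eta)$ unless one of these intervals contains $d_{2q-1}(\eta)$ or $d_{2q}(\eta)$.

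Fix $\delta>0$. By the last display and the Glivenko--Cantelli theorem, with probability tending to one this exception occurs for no pair with $q=r$ or $|q-r|\ge\delta N$. For $|q-r|\ge\delta N$, the exchange therefore reverses the bounded product $D_r(\eta)D_r(\zeta)D_q(\eta)D_q(\zeta)$ outside an event of vanishing probability. The expectation of this product is then uniformly $o(1)$. So the left-hand side of \eqref{orth} has second moment $O(\delta)+o(1)$, which proves the claim.

Let $\xi_r$ be fair signs, independent of each other and of the data. Let $H$ be piecewise linear on $[0,1]$, with value $\xi_r$ at $1-\frac{2r}{N+1}$, value $-\xi_r$ at $1-\frac{2r-1}{N+1}$, and value $0$ at the other multiples of $\frac1{N+1}$. Then $|H|\le1$ and $\RD_H=N^{-1/2}\sum_r\xi_rD_r$. By \eqref{orth} and Lindeberg's theorem, applied given the data, the variables $\RD_H(a/\sqrt N)$ for distinct $a$ are asymptotically independent $\mathcal N(0,\frac12)$. Hence, for each $\varepsilon>0$, there is a finite set $A\subset(1-\varepsilon,1+\varepsilon)$ with the following property for all large $N$:
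\begin{quote}
$(*)$ with probability above $1-\varepsilon$, the map $a\mapsto\RD_H(a/\sqrt N)$ on $A$ takes values above $\varepsilon^{-2}$ and below $-\varepsilon^{-2}$ on each side of $1$.
\end{quote}
By Fubini's theorem, $(*)$ also holds for some nonrandom choice of the $\xi_r$.

Starting from $\varepsilon_1=1/2$, choose recursively $A_l$, $N_l>N_{l-1}$ and a nonrandom $H_l$ satisfying $(*)$ with $\varepsilon=\varepsilon_l$, and put $\varepsilon_{l+1}=\min(\varepsilon_l/2,1/N_l)$. The continuous score $K^{(l)}=2+\sum_{j<l}\varepsilon_jH_j$ takes values in $[1,3]$ and is fixed before $N_l$ is chosen. By Proposition~\ref{lin}, we can take $N_l$ so large that also, with probability above $1-\varepsilon_l$,
$$\max_{a\in A_l}\big|\RD_{K^{(l)}}(a/\sqrt{N_l})\big|\le|\Delta_{K^{(l)}}(0)|+6\textstyle\int_0^1K_g+1.$$
The right-hand side is $\Op(1)$ as $l\to\infty$, because $\E\Delta_{K^{(l)}}(0)^2\le9$.

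Set $K_1=2+\sum_l\varepsilon_lH_l$, which is continuous with values in $[1,3]$, and $K_2=1$. At $N=N_l$, the terms after the $l$th contribute at most $2N_l^{-1/2}$ to $\RD_{K_1}$. Hence $\RD_{K_1}=\varepsilon_l\RD_{H_l}+\Op(1)$, uniformly on $A_l/\sqrt{N_l}$. By $(*)$, with probability tending to one, $\RD_{K_1}$ takes both signs on each side of $\hat\theta$ within distance $\varepsilon_l/\sqrt{N_l}$. Since $\RD_{K_1}(\hat\theta)$ has a nondegenerate normal limit by Proposition~\ref{lin}, it follows that $\hat\rho_1\to0$ in probability along $(N_l)$.

Thus $\hat\J_1\to\infty$, whereas $\hat\J_2$ is consistent by part (i). Along $(N_l)$, formula \eqref{Q} gives $Q_K=\|Z_2\|^2+\op(1)$. By \eqref{linear}, this converges in law to a noncentral $\chi^2_1$ with noncentrality $\J(K_2,g_2)^2>0$. The limiting rejection probability therefore exceeds $\alpha$. \cqfd

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}\small
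\item Albers, W., Bickel, P.~J. and van Zwet, W.~R. (1976). Asymptotic expansions for the power of distribution free tests in the one-sample problem. \emph{Ann. Statist.} 4, 108--156.
\item Cassart, D., Hallin, M. and Paindaveine, D. (2010). On the estimation of cross-information quantities in rank-based inference. \emph{IMS Collections} 7, 35--45.
\item Chang, T. and Rivest, L.-P. (2001). M-estimation for location and regression parameters in group models: a case study using Stiefel manifolds. \emph{Ann. Statist.} 29, 784--814.
\item Fisher, R.~A. (1953). Dispersion on a sphere. \emph{Proc. Roy. Soc. London A} 217, 295--305.
\item H\'ajek, J. and \v Sid\'ak, Z. (1967). \emph{Theory of Rank Tests}. Academic Press.
\item Hallin, M., Liu, H. and Verdebout, T. (2024). Nonparametric measure-transportation-based methods for directional data. \emph{J. Roy. Statist. Soc. B} 86. arXiv:2212.10345.
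\item Hallin, M., Oja, H. and Paindaveine, D. (2006). Semiparametrically efficient rank-based inference for shape II. Optimal R-estimation of shape. \emph{Ann. Statist.} 34, 2757--2789.
\item Hallin, M., Paindaveine, D. and Verdebout, T. (2010). Optimal rank-based testing for principal components. \emph{Ann. Statist.} 38, 3245--3299.
\item Hallin, M., van den Akker, R. and Werker, B.~J.~M. (2015). On quadratic expansions of log-likelihoods and a general asymptotic linearity result. In \emph{Mathematical Statistics and Limit Theorems}. Springer.
\item Jure\v ckov\'a, J. (1969). Asymptotic linearity of a rank statistic in regression parameter. \emph{Ann. Math. Statist.} 40, 1889--1900.
\item Kraft, C.~H. and van Eeden, C. (1972). Linearized rank estimates and signed-rank estimates for the general linear hypothesis. \emph{Ann. Math. Statist.} 43, 42--57.
\item Kreiss, J.-P. (1987). On adaptive estimation in stationary ARMA processes. \emph{Ann. Statist.} 15, 112--133.
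\item Ley, C., Swan, Y., Thiam, B. and Verdebout, T. (2013). Optimal R-estimation of a spherical location. \emph{Statist. Sinica} 23. arXiv:1109.4962.
\item Ley, C., Swan, Y. and Verdebout, T. (2017). Efficient ANOVA for directional data. \emph{Ann. Inst. Statist. Math.} 69, 39--62. arXiv:1205.4259.
\item Mardia, K.~V. and Jupp, P.~E. (2000). \emph{Directional Statistics}. Wiley.
\item Neyman, J. (1959). Optimal asymptotic tests of composite statistical hypotheses. In \emph{Probability and Statistics: The Harald Cram\'er Volume}, 213--234. Wiley.
\item van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item van der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Wald, A. (1943). Tests of statistical hypotheses concerning several parameters when the number of observations is large. \emph{Trans. Amer. Math. Soc.} 54, 426--482.
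\item Watson, G.~S. (1983). \emph{Statistics on Spheres}. Wiley.
\end{list}

\end{document}
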